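# How Small Can the Convex Region Be? Two Thresholds for Graduated Optimization of $(a,c,\sigma)$-nice Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Graduated optimization minimizes a nonconvex function through a sequence of smoothed versions. Its guarantees for nice functions assume that the version at scale $\delta$ is strongly convex within distance $r\delta$ of its minimizer, with $r=3$ or $r\ge1.5$. This paper asks how small $r$ can be. For smooth objectives in dimension $d$ and every shrink factor $c\ge2/3$, we show that the query complexity changes at $r=1$ and at $r=1/\sqrt2$. For $r\ge1$ it is dimension-free and almost logarithmic in $1/\varepsilon$. Between the thresholds it is $\exp\Theta\big(d(1-r)^2+\log(1/\varepsilon)\big)$. Below $1/\sqrt2$ it is $\varepsilon^{-\Theta(d)}$, as for grid search. The middle upper bound comes from a new algorithm that finds a convex region from outside it. The lower bounds hold for all randomized algorithms.

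## 1 Introduction

Many learning problems have the form
$$\min_{w\in\mathbb R^d}F(w)=h(w)+f(w),\tag{1}$$
with a convex regularizer $h$ and a nonconvex loss $f$. The graduated optimization algorithm (GOA) [2] minimizes a smoothed objective, reduces the smoothing, and restarts from the point just found.

Hazan, Levy and Shalev-Shwartz [6] proved global convergence for *nice* functions. For these, the minimizer moves little when the scale $\delta$ is halved, and the smoothed function is strongly convex within $3\delta$ of it. Chen, Zhou and Zhang [4] smoothed only $f$, introduced a shrink factor $c$, and replaced $3\delta$ by $r\delta$ with $r\ge1.5$.

Later work changed the assumption in other ways. Sato and Iiduka [10] keep the radius $3\delta$ and weaken strong convexity. Vardhan and Stich [11] treat perturbations of benign functions, and Yi et al. [14] bound how the convex region grows under a different smoothing. We know of no guarantee for $(a,c,\sigma)$-nice functions with $r<1$, and of no lower bound in terms of $r$.

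It is not surprising that plain GOA can fail when $r<1$, since its starting point may miss the next convex region. This does not settle the complexity of the class. Niceness holds at every scale, all smoothed versions come from one function, and an algorithm may query anywhere.

**Main Contributions.** For $c\ge2/3$, a sufficiently large fixed condition number, large $d$ and small $\varepsilon$, we prove the following.

| Radius | Queries for accuracy $\varepsilon$ |
|---|---|
| $r\ge1$ | $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ |
| $1/\sqrt2<r<1$ | $\exp\Theta\big(d(1-r)^2+\log(1/\varepsilon)\big)$ |
| $0<r<1/\sqrt2$ | $\exp\Theta\big(d\log(1/\varepsilon)\big)$ |

- The first row is elementary. For the second we give a new algorithm, List-GOA. Covering the possible positions of the next minimizer would cost $\exp\Theta(d(1-r))$ queries. List-GOA replaces $1-r$ by its square.
- We prove matching lower bounds for the last two rows. The hard functions are nice at every $\delta>0$.
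- The constants in the second row are uniform as $r\to1$. For ill-conditioned problems, polynomial complexity therefore ends when $1-r$ has order $\sqrt{(\log d)/d}$.

Section 2 gives the definitions, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 gives two extensions and Section 6 lists open questions. The longer proofs are in the appendix.

## 2 Setting and Definitions

**Notation.** $\mathbb B_\rho(w)$ is the closed Euclidean ball of radius $\rho$ about $w$, and $u$ is uniform on the unit ball. For a unit vector $e$ and $s\ge0$,
$$\Pr[\langle u,e\rangle\ge s]\le \exp(-ds^2/2).\tag{2}$$
The same bound holds on the unit sphere [1, Lemma 2.2]. We fix $a>0$ and $1/2\le c<1$. Unless stated otherwise, $C$ and $O(\cdot)$ depend only on $a$ and $c$.

### 2.1 Partial Smoothing and Nice Functions

A function is $L$-smooth if its gradient is $L$-Lipschitz. As in [4], we smooth only $f$, and write
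$$F_\delta(w)=h(w)+\mathbf E f(w+a\delta u).$$

**Definition 1.** $F$ is *$(a,c,\sigma)$-nice with radius $r>0$* if, for every $\delta>0$, the function $F_\delta$ has a global minimizer and every global minimizer $w^*$ satisfies:

1. (Centering) Some global minimizer of $F_{c\delta}$ is within $c\delta$ of $w^*$.
2. (Convexity) $F_\delta$ is $\sigma$-strongly convex on $\mathbb B_{r\delta}(w^*)$.

This is the definition of [4] on $\mathbb R^d$, without the restriction $r\ge1.5$.

### 2.2 Query Complexity

We normalize $\sigma$ and the initial scale to $1$. Let $\kappa\ge1$ and $\varepsilon\le1/10$.

**Definition 2.** Consider all problems (1) in which $h$ is convex, $h$ and $f$ are $\kappa$-smooth, $F$ is $(a,c,1)$-nice with radius $r$, and $F_1$ has a minimizer in $\mathbb B_1(0)$. An algorithm knows $h$ and queries values and gradients of $f$. Let $Q=Q(d,\kappa,r,\varepsilon)$ be the least query budget with which a randomized algorithm returns $w$ with $F(w)\le\inf F+\varepsilon$, with probability at least $2/3$ on every such problem.

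Centering gives minimizers $w_m^*$ of $F_{c^m}$ with $\|w_0^*\|\le1$ and $\|w_{m+1}^*-w_m^*\|\le c^{m+1}$. Since $|F_\delta-F|\le\kappa a^2\delta^2/2$,
$$\|w-w_m^*\|\le c^m\quad\Longrightarrow\quad F(w)-\inf F\le\kappa(1+a^2)c^{2m}.\tag{3}$$
It therefore suffices to follow this chain for $M=O(\log(\kappa/\varepsilon))$ stages.

## 3 Graduated Optimization Algorithm with Lists

### 3.1 List-GOA

In this subsection $0.7\le r\le1$ and $\tau=1-r$. We describe one stage, rescaled so that $\delta=1$. The point $w^*$ is a minimizer of $F_1$, and $q\le 1/3$ is a failure probability.

**Lemma 3.1.** Let $0<\zeta\le1$. There is a routine Descent that uses $C(\kappa/\zeta)^C\log(1/q)$ queries. If it starts within $r(1+\frac1{6\kappa})$ of $w^*$, it ends within $\zeta$ of $w^*$ with probability at least $1-q$.

One batch of samples can be reweighted to estimate the gradient on a whole ball. Bubeck et al. [3] did this for Gaussian smoothing, and the next lemma adapts their idea.

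**Lemma 3.2.** Given $w$ and $\rho\le1$, with $C(d\kappa)^Ce^{3d\rho^2/a^2}\log(1/q)$ queries one obtains a vector field $g$ such that, with probability at least $1-q$, $\|g-\nabla F_1\|\le0.1$ on $\mathbb B_\rho(w)$.

The ball $\mathbb B_{14\tau}(w)$ meets the true convex region, but it may contain many other convex patches. The key observation is that any downhill convex patch is useful. Either its gradient points towards $w^*$, or its reflection through $w$ lands in the true region.

**Algorithm 1: Search$(w)$, for $0<\tau\le0.03$.** Repeat $\lceil50\kappa^2\rceil$ times:

1. Record $w$. Compute $g$ by Lemma 3.2 with $\rho=14\tau$.
2. Find $x$ with $\|x-w\|=8\tau$ such that
$$\langle g(x),x-w\rangle\le0,\qquad \langle g(x+6\tau e)-g(x),e\rangle\ge-0.2\ \text{ for all unit } e.\tag{4}$$
Stop if there is none.
3. Record $2w-x$. Replace $w$ by $w-g(x)/(54\kappa^2)$.

**Lemma 3.3.** If initially $\|w-w^*\|\le1+\tau$ and all the estimates $g$ are accurate, then Search records a point of $\mathbb B_r(w^*)$.

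*Proof.* Suppose not, and consider a round with $r<\|w-w^*\|\le1+\tau$.

First, a point satisfying (4) exists. Take $x$ at distance $8\tau$ from $w$ in the direction of $w^*$. Then $\mathbb B_{6\tau}(x)\subset\mathbb B_r(w^*)$ and $\|x-w^*\|\ge0.73$, so strong convexity gives both inequalities.

Now let $x$ be the point the algorithm chooses. If $\|x-w^*\|>1+5\tau$, the parallelogram law gives
$$\|2w-x-w^*\|^2\le2(1+\tau)^2+128\tau^2-(1+5\tau)^2=1-6\tau+105\tau^2\le r^2,$$
contrary to our assumption. Hence $0.73\le\|x-w^*\|\le r+6\tau$.

Let $e$ be the unit vector from $x$ towards $w^*$. The point $x+6\tau e$ lies in $\mathbb B_r(w^*)$, at distance at least $0.55$ from $w^*$. Strong convexity and (4) give
$$\langle g(x),e\rangle\le-0.55+0.1+0.2=-0.25.$$
Multiplying by $\|x-w^*\|$ and adding the first inequality of (4) gives $\langle g(x),w^*-w\rangle\le-1/6$.

Since $\|g(x)\|\le3\kappa$, step 3 lowers $\|w-w^*\|^2$ by at least $1/(324\kappa^2)$. But $(1+\tau)^2-r^2\le0.12$, so $w$ enters $\mathbb B_r(w^*)$ before the last round. This is a contradiction. ∎

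A false minimum can be almost as low as the true one, so we cannot simply keep the best candidate. We keep a list and prune it geometrically.

**Algorithm 2: List-GOA.** Set $\mathcal L_0=\{0\}$. For $m=0,\dots,M$ and each $w\in\mathcal L_m$, do the following on $F_{c^m}$, measuring lengths in units of $c^m$.

1. Take the points recorded by Search$(w)$ if $\tau\le0.03$. Otherwise take an $r$-net of $\mathbb B_2(w)$ with at most $7^d$ points.
2. Run Descent from each of them. Keep the outputs within $1+11\zeta$ of $w$.
3. For every kept pair $x,x'$ with $4\zeta<\|x-x'\|\le2r-2\zeta$, run Descent from the midpoint. Mark each of $x,x'$ that is farther than $2\zeta$ from the output.
4. Add to $\mathcal L_{m+1}$ a maximal set of unmarked points with pairwise distances above $4\zeta$.

Return the point of $\mathcal L_{M+1}$ with the least value of $F$.

### 3.2 Convergence and Complexity Analyses

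**Theorem 3.4.**

(i) If $r\ge1-\frac1{12\kappa}$, then $Q\le C\kappa^C\log(1/\varepsilon)\log\log(1/\varepsilon)$.

(ii) If $1/\sqrt2<r_0\le r<1$, then $\log Q\le C\big(d(1-r)^2+\log(d\kappa/\varepsilon)\big)$, where $C$ also depends on $r_0$.

(iii) For every $r>0$, $\log Q\le Cd\log(\kappa/\varepsilon)$.

*Proof.* (i) We may assume $r\le1$. Run Descent once per stage with $\zeta=1/(32\kappa)$ and $q=1/(3M+3)$. In its own units, each stage starts within $1+2\zeta\le r(1+\frac1{6\kappa})$ of $w_m^*$. Now apply (3).

(ii) By (i) we may assume $\tau\ge1/(12\kappa)$. Fix $\zeta_0\in(0,0.1)$ with $(1+11\zeta_0)^2<2(r_0-\zeta_0)^2$, and run List-GOA with $\zeta=\min\{\zeta_0,\tau/10\}$.

Step 3 marks at least one point of every tested pair. The $n$ points added for one $w$ therefore have pairwise distances above $2r-2\zeta$. Rankin's averaging argument [9] gives
$$\binom n2(2r-2\zeta)^2\le\sum_{i<j}\|x_i-x_j\|^2\le n\sum_i\|x_i-w\|^2\le n^2(1+11\zeta)^2.$$
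So $n\le C$, and all lists have size at most $C^{M+1}\le(\kappa/\varepsilon)^C$.

Suppose that some $w\in\mathcal L_m$ is within $1+10\zeta$ of $w_m^*$, as holds for $m=0$. By Lemmas 3.3 and 3.1, step 2 keeps a point $x$ within $\zeta$ of $w_m^*$. Every tested midpoint involving $x$ lies in $\mathbb B_r(w_m^*)$, so $x$ is never marked. Step 4 thus adds a point within $5\zeta$ of $w_m^*$. In the next stage's units, this point is within $1+10\zeta$ of $w_{m+1}^*$.

Induction and (3) prove correctness. Take $1/q$ to be three times the maximal number of subroutine calls. Lemmas 3.1 and 3.2 then give the query bound.

(iii) The points $w_m^*$ converge to a minimizer of $F$ of norm at most $1/(1-c)$. Evaluate $F$ on a $\sqrt{\varepsilon/\kappa}$-net of that ball. ∎

## 4 Lower Bounds

**Theorem 4.1.** Let $c\ge2/3$, $0.7\le\bar r\le1$, $0<r<\bar r$ and $\tau=\bar r-r$. Let $\Theta\subset\mathbb R^{\lfloor d/2\rfloor}$ be a finite set of unit vectors with pairwise distances at least $2\bar r$, on which a group of orthogonal maps acts transitively. If $\kappa\ge C/\tau$, $\varepsilon\le1/C$ and $d\tau^2\ge C\log(2|\Theta|/\tau)$, then
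$$\log Q\ge\frac1C\Big(d\tau^2+\log|\Theta|\cdot\log\frac1\varepsilon\Big).$$

**Corollary 4.2.** Let $c\ge2/3$.

(i) If $r<1$, $\kappa\ge\frac C{1-r}$, $\varepsilon\le\frac1C$ and $d(1-r)^2\ge C\log\frac2{1-r}$, then $\log Q\ge\big(d(1-r)^2+\log(1/\varepsilon)\big)/C$.

(ii) If $r<1/\sqrt2$ and $d,\kappa,1/\varepsilon\ge C$, then $Q\ge\varepsilon^{-d/C}$. Here $C$ also depends on $r$.

*Proof.* For (i), take two antipodal vectors and $\bar r=1$.

For (ii), take $\max\{r,0.7\}<\bar r<1/\sqrt2$. Since $\bar r^2<1/2$, there are binary linear codes of relative distance at least $\bar r^2$ and rate bounded away from zero [12]. Choose a subcode of small constant rate, and write its words as normalized sign vectors. Their distances are at least $2\bar r$, and sign changes act transitively on them. ∎

Suppose that $\kappa$ and $1/\varepsilon\ge C$ are polynomially bounded in $d$. By Theorem 3.4, $Q$ is polynomial when $1-r=O(\sqrt{(\log d)/d})$. By Corollary 4.2, it is superpolynomial when $1-r$ has larger order and $\kappa\ge C/(1-r)$. Theorem 3.4(i) shows that this condition on $\kappa$ is necessary up to its constant.

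### 4.1 The Hard Functions

The construction has three parts. One block of coordinates records the smoothing scale. A planar *clock* makes the minimizer jump at every scale $c^j$. At widely spaced jumps, the minimizer also enters a new branch of a tree. The jump times must be exactly geometric, because centering compares $\delta$ with $c\delta$ for every $\delta$.

We choose constants $R$, $m$, $C_0$, $C_1$ in this order, depending only on $a$ and $c$. The last three are sufficiently large, and $m$ is a multiple of $100$. Put
$$\mu=\tau/C_0\le\tau/1000,\qquad K=C_1/\mu.$$
Until the final query count, $C$ and $O(\cdot)$ do not depend on $C_0$ or $C_1$.

**Coordinates.** Write $w=(p,z,y)\in\mathbb R^2\times\mathbb R^{\lfloor d/2\rfloor}\times\mathbb R^{d_y}$, and set
$$t=\|y\|/b,\qquad b=a\sqrt{d_y/(d+2)}\in[a/2,a].$$
Primes denote the sample $w'=w+a\delta u$. When $y=0$, $t'$ is concentrated near $\delta$.

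Let $\eta=(1-c)/20$. For $j\in\mathbb Z$ define
$$\delta_j=c^j,\quad I_j=[\delta_{j+1},\delta_j],\quad W_j^l=\{t:|t/\delta_j-1|\le l\eta\},\quad I_j^+=I_j\cup W_j^2\cup W_{j+1}^2.$$
Fix the following smooth functions. The first three take values in $[0,1]$.

- $\chi$ is radial. It equals $1$ for $\|x\|\le4$ and $0$ for $\|x\|\ge5$.
- $S(x)$ equals $1$ for $x\le-1/2$ and $0$ for $x\ge0$.
- $\lambda$ equals $1$ on $W_0^3$ and $0$ outside $W_0^4$.
- $\phi(t)\in\mathbb R^2$ is a unit vector. It equals $(0,-1)$ for $t\ge1-6\eta$ and $(0,1)$ for $t\le c(1+6\eta)$.
- $\alpha_0$ is nondecreasing and $1$-Lipschitz. It is at least $\max\{t,0.65\}$, with equality outside $(0.64,0.66)$.

Put $\alpha=(1-\mu)\alpha_0$ and $\bar\alpha=\alpha(0)$.

**The clock.** Let
$$R_j=R\,c^{-1+(j\bmod100)/99},\qquad\gamma_j(t)=R_j\,t\,\phi(t/\delta_j).$$
The set $X=\{0\}\cup\{0.65c^l,\ c^{-l}(\alpha_0(c^l)-0.65):l=0,1,\dots\}$ is compact and countable. We can therefore choose $R\in[1.1,1.11]$ with
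$$\inf_{j\in\mathbb Z,\ x\in X}\Big|\sqrt{R_j^2+x^2}-a\Big|>0.\tag{5}$$

**Lemma 4.3.** Let $\rho_0=0.01a/(1+a)$. There is a constant $\epsilon_1>0$ such that each $\beta\in[-\eta,\eta]^{\mathbb Z}$ gives a $C^2$ function $V=V_\beta(p,t)$, $t>0$, with these properties.

- (V1) $|V|\le Ct^2$, $\|\nabla V\|\le Ct$ and $\|\nabla^2V\|\le C$. The parameter $\beta_j$ affects $V$ only for $t\in W_j^4$, where $|\partial V/\partial\beta_j|\le Ct^2$.
- (V2) $\nabla_p^2V\succeq I/C$ when $\rho_0\le\|p\|/t\le4$.
- (V3) The points $\gamma_j(t)$ with $t\in I_j^+$ are critical points of $V(\cdot,t)$, and one of them is a global minimizer. At distance at least $t/20$ from all of them, $V(\cdot,t)$ exceeds its minimum by at least $t^2/C$.
- (V4) For $t\in W_j^2$, the difference $V(\gamma_j(t),t)-V(\gamma_{j-1}(t),t)$ equals $v_j(t):=\epsilon_1t^2(t/\delta_j-1-\beta_j)$.

**The tree.** We smooth a maximum of affine functions by a Moreau envelope, a device used for lower bounds in [5]:
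$$\psi_\Theta(z)=\chi\Big(\frac z{1+a}\Big)\min_{x}\Big\{\max_{\theta\in\Theta}(\langle\theta,x\rangle-\mu)_++\frac{\|z-x\|^2}{2\mu}\Big\}.$$
Then $0\le\psi_\Theta(z)\le\max_\theta(\langle\theta,z\rangle-\mu)_+$. Both $\psi_\Theta$ and its gradient are bounded by $C$, and it is $C/\mu$-smooth.

The *normals* of $\theta$ are $\theta$ itself and the vectors $(\theta-\theta')/\|\theta-\theta'\|$ for $\theta'\in\Theta\setminus\{\theta\}$. Each normal $n$ has $\langle\theta,n\rangle\ge\bar r$. Moreover,
$$\psi_\Theta(z)=\langle\theta,z\rangle-\tfrac32\mu\quad\text{if }\|z\|\le4(1+a)\text{ and }\langle z,n\rangle\ge2\mu\text{ for all normals }n\text{ of }\theta,\tag{6}$$
because the minimum is then attained at $x=z-\mu\theta$.

Fix a depth $N\ge0$. Let $s_i=c^{mi}$, $\mathcal N_0=\{0\}$, and $\mathcal N_{i+1}=\mathcal N_i+\bar\alpha s_i\Theta$ for $i<N$. The *secret* consists of:

- vectors $\theta_0,\dots,\theta_{N-1}\in\Theta$;
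- an arbitrary unit vector $\theta_N$;
- a rotated copy $\omega$ of a fixed smooth, even, nonnegative, nonzero function on the unit sphere of $\mathbb R^{d_y}$, whose support has normalized measure at most $|\Theta|^{-N}e^{-d}$.

Put $\nu_i=\bar\alpha\sum_{l<i}s_l\theta_l$ and $\mathcal N_{N+1}=\{\nu_{N+1}\}$. For $\nu\in\mathcal N_i$ with $i<N$, define the level-$i$ term
$$H_\nu=s_i^2A\Big(\frac p{s_i},\frac t{s_i}\Big)\psi_\Theta\Big(\frac{z-\nu}{s_i}\Big),\qquad A(p,t)=\chi(p)\alpha(t)\big[\lambda(t)S(p_2/t)+(1-\lambda(t))\mathbf 1_{t<1}\big].$$
Level $N$ has only the term $H_{\nu_N}$, defined in the same way with $\{\theta_N\}$ in place of $\Theta$. For $i<N$, the level-$i$ *tie-breaker* is
$$B_i=\Big(1-\chi\Big(\frac{100t}{s_N}\Big)\Big)\chi\Big(\frac t{s_i}\Big)\chi\Big(\frac p{s_i}\Big)\chi\Big(18\Big(\frac{z-\nu_i}{s_i}-0.85\,\theta_i\Big)\Big)\,\omega\Big(\frac y{\|y\|}\Big).$$

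**The objective.** Take $h=0$ and $f=F$, where
$$F^0=\frac\Lambda2\|y\|^2+KV_\beta+\frac12\|z\|^2-\sum_{i<N}\sum_{\nu\in\mathcal N_i}H_\nu,\qquad F=F^0-H_{\nu_N}-\epsilon_2\sum_{i<N}B_i.$$
We set $V=0$ at $y=0$. The number $\Lambda$ is a sufficiently large constant multiple of $K$. Write $G=F-\frac\Lambda2\|y\|^2-KV$.

Choose $\epsilon_2>0$ so small that $\epsilon_2\sum B_i$ and its first two derivatives are at most $s_N^2/K^2$. This term vanishes for $t\le0.04s_N$. It is therefore absorbed by all the error terms below, and matters only in exact comparisons.

**Cells.** The *cell* of $\nu\in\mathcal N_i$ is
$$\Omega_\nu=\{\|p\|,\ t,\ \|z-\nu\|\le s_{i-1}/100\}.$$
For large $m$, it contains the supports of the level-$i$ terms at $\nu$ and the pairwise disjoint cells of the children of $\nu$. By (6), $H_\nu$ is affine on those child cells. So at most one $H_\nu$ contributes to the Hessian at any point.

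Consequently $G$ is $C/\mu$-smooth, and all its Hessian blocks except $\nabla_z^2G$ are $O(1)$. By (V1), $F$ is $CK$-smooth. By the choice of $\Lambda$, both $F$ and $F^0$ are strongly convex in $y$. They are also even in $y$.

Let $G_i$ be $\frac12\|z\|^2$ minus the terms $H_\nu$ of levels below $i$. Put $\vartheta=\bar\alpha(\bar\alpha-3\mu)/2>1/5$ and $E_i=-\vartheta\sum_{l<i}s_l^2$. For $0\le i\le N+1$ and $\|p\|,t\le s_{i-1}/100$,
$$G_i\ge E_i+\tfrac12\min\{\operatorname{dist}(z,\mathcal N_i),\,s_{i-1}/100\}^2,\quad\text{with equality on the level-}i\text{ cells}.\tag{7}$$
This follows by induction on $i$. Indeed, $\frac12\|z\|^2-\bar\alpha\psi_\Theta(z)$ equals $\frac12\|z-\bar\alpha\theta\|^2-\vartheta$ within distance $0.4$ of $\bar\alpha\theta$, by (6). Outside these balls it is at least $\min\{0,\,0.08-\bar\alpha^2/2\}\ge0.06-\vartheta$.

### 4.2 Niceness and Complexity Analyses

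Let $T=a\|u_y\|/b\le2$, so that $\mathbf ET^2=1$. Call $u$ *typical* for $w$ if
$$a\|u_p\|\le\tfrac1{50},\qquad|T-1|\le\tfrac\eta2,\qquad a|\langle u_y,y\rangle|\le\tfrac\eta2b\|y\|,\qquad a|\langle u_z,n\rangle|\le\mu,$$
where $n$ ranges over $\theta_N$ and the normals of all $\theta\in\Theta$.

The vector $u$ is a projection of a uniform point on the unit sphere of $\mathbb R^{d+2}$. By (2) and concentration of Lipschitz functions on the sphere [13, Ch. 3], it is atypical with probability at most $C|\Theta|^2e^{-d\mu^2/C}$. With a large enough constant in Theorem 4.1, we obtain
$$\Pr[u\text{ is atypical}]\le K^{-2},\qquad\mathbf E|T-1|+\mathbf E\|u_p\|\le C/\sqrt d\le C/K.\tag{8}$$

For $\delta\in I_j^+$, *tube $j$* is the set $\{\|p-\gamma_j(\delta)\|\le\delta/20,\ y=0\}$. Its *level* $i$ is $\lfloor j/m\rfloor$ clipped to $[-1,N]$. Its *target* is $(\gamma_j(\delta),z_j(\delta),0)$, where
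$$z_j(\delta)=\nu_i+s_i\alpha(\delta/s_i)\theta_i\ \text{ if }i\ge0,\qquad z_j(\delta)=0\ \text{ if }i=-1.$$

**Lemma 4.4.** Let $\delta\in I_j^+$, let $i$ be the level of tube $j$, and let $u$ be typical for $w$.

(a) If $\|p-\gamma_j(\delta)\|\le1.05\delta$ and $\|y\|\le\delta$, then $\rho_0\le\|p'\|/t'\le4$, and all $H_\nu$ of levels above $i$ vanish near $w'$.

(b) If $w$ is in tube $j$ and $i\ge0$, then $A(p'/s_i,t'/s_i)=\alpha(t'/s_i)$.

**Lemma 4.5.** For every $\beta$, the global minimizers of $F_\delta$ exist and lie in the tubes $j$ with $\delta\in I_j^+$. Every minimizer of $F_\delta$ over such a tube is within $\mu\delta/10$ of its target.

**Lemma 4.6.** There is one $\beta$, the same for all secrets, such that for every $\delta$ the global minimizers of $F_\delta$ are exactly the minimizers over each of the tubes $j$ with $\delta\in I_j$.

*Proof of Theorem 4.1.* Fix this $\beta$. Then $F^0$ does not depend on the secret.

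*Centering.* Let $\delta\in I_j$, so that $c\delta\in I_{j+1}$. We have
$$\|\gamma_j(\delta)-\gamma_{j+1}(c\delta)\|=|R_j-cR_{j+1}|\,\delta.$$

Suppose $j+1=mi$ with $0\le i\le N$. Then this distance is zero. Also $z_j(\delta)=\nu_i$ and $z_{j+1}(c\delta)=\nu_i+(1-\mu)c\delta\,\theta_i$. The targets are thus $(1-\mu)c\delta$ apart.

Otherwise the $z$-coordinates differ by at most $(1-c)\delta\le\delta/3$. The $p$-coordinates differ by at most $(R/c)(1-c^{100/99})\delta\le0.56\delta$. The targets are thus at most $0.66\delta$ apart.

In both cases, Lemma 4.5 puts the minimizers within $c\delta$ of each other.

*Convexity.* Let $w$ be within $r\delta$ of a minimizer in tube $j$, of level $i$, and let $u$ be typical. By Lemma 4.4(a), (V2) applies at $w'$, and the $H_\nu$ of levels above $i$ vanish there.

If $i\ge0$, rescale so that $s_i=1$. Then $w'\in\Omega_{\nu_i}$ and $\|z'-\nu_i\|<4(1+a)$. Every normal $n$ of $\theta_i$ satisfies
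$$\langle z'-\nu_i,n\rangle\ge\alpha(\delta)\bar r-(r+2\mu)\delta\ge\max\{\delta,0.65\}(\tau-3\mu)>2\mu.$$
So all the $H_\nu$ are affine in $z$ near $w'$. For every $i$, the Hessian of $F$ at $w'$ therefore has quadratic form at least
$$\frac KC\|v_p\|^2+0.99\|v_z\|^2+(\Lambda-CK)\|v_y\|^2-C\|v_z\|(\|v_p\|+\|v_y\|)-CK\|v_p\|\|v_y\|.$$
This is at least $\frac34\|v\|^2$ when $K$ and $\Lambda/K$ are large.

By (8), atypical samples contribute $O(1/K)$ to the averaged Hessian. Hence $\nabla^2F_\delta(w)\succeq\frac12I$. Translate $(\gamma_{-1}(1),0,0)$ to the origin. Then $2F$ belongs to the class of Definition 2 whenever $\kappa\ge C/\tau$.

*Queries.* We use the standard indistinguishability argument [7]. By evenness and convexity in $y$, and by (7),
$$F^0(p,z,y)\ge F^0(p,z,0)\ge F^0(0,z,0)\ge E_N,\qquad F(0,\nu_{N+1},0)=E_{N+1}<E_N-s_N^2/5.$$
So if $\varepsilon\le s_N^2/5$, every $\varepsilon$-accurate point lies in the closed support $\mathcal S$ of $F-F^0$.

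Choose the parts of the secret independently and uniformly. A fixed point lies in the support of $H_{\nu_N}$ only if it lies in $\Omega_{\nu_N}$ and satisfies
$$\|z-\nu_N\|\le5(1+a)s_N,\qquad\langle\theta_N,z-\nu_N\rangle\ge\mu s_N.$$
By (2) and the choice of $\omega$, a fixed point lies in $\mathcal S$ with probability at most $2|\Theta|^{-N}e^{-d\tau^2/C}$.

Run the algorithm on $2F^0$. If its queries and its output all avoid $\mathcal S$, then its run on $2F$ is identical and fails. Therefore
$$Q+1\ge\tfrac13|\Theta|^Ne^{d\tau^2/C}.$$
Take the largest $N$ with $c^{2mN}\ge5\varepsilon$. Then $N\ge\log(1/\varepsilon)/C$, and the theorem follows. ∎

## 5 Extensions

**Smaller shrink factors.** Let $1/2\le c<2/3$ and $k=1+c^{-1/2}\le1+\sqrt2$. A function that is $(ka,\sqrt c,\sigma)$-nice with radius $kr$ is also $(a,c,\sigma)$-nice with radius $r$. To see this, apply centering twice and use $k\delta$ as the scale parameter.

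Since $\sqrt c\ge2/3$, Corollary 4.2 applies after a constant rescaling. For every $c\ge1/2$, the complexity is thus exponential in $d$ when $r<\sqrt2-1$. It is $\varepsilon^{-\Theta(d)}$ when $r<1-1/\sqrt2$.

**Stronger oracles and full smoothing.** The lower bound uses only that $F=F^0$ near each query. It therefore holds for every local oracle, including one that returns all existing derivatives. The hard functions have $h=0$, so the bound also holds when the whole objective is smoothed, as in [6].

## 6 Discussion

For $c\ge2/3$, the radius $1.5$ can be lowered to $1$, and no fixed smaller radius allows complexity polynomial in $d$. Down to $1/\sqrt2$, only boundedly many branches need to be kept at each scale, so the exponent of $1/\varepsilon$ does not depend on $d$. Below $1/\sqrt2$, niceness improves on grid search by at most a constant factor in the exponent.

Several questions remain open:

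- What are the thresholds for $1/2\le c<2/3$? Section 5 gives only bounds.
- What happens at $r=1/\sqrt2$ exactly, and what are the sharp constants in the exponents?
- Our bounds count queries. Can a point satisfying (4) be found in time comparable to the query cost?

## References

1. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
2. A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.
3. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
4. L. Chen, S. Zhou and Z. Zhang. Stochastic variance reduction gradient for a non-convex problem using graduated optimization. arXiv:1707.02727.
5. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
6. E. Hazan, K. Y. Levy and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. ICML, 2016.
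7. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
8. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
9. R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.
10. N. Sato and H. Iiduka. Using stochastic gradient descent to smooth nonconvex functions: analysis of implicit graduated optimization. arXiv:2311.08745.
11. H. Vardhan and S. U. Stich. Tackling benign nonconvexity with smoothing and stochastic gradients. arXiv:2202.09052.
12. R. R. Varshamov. Estimate of the number of signals in error correcting codes. *Dokl. Akad. Nauk SSSR*, 1957.
13. M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
14. Z. Yi, C. Pan, G. Shi and G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.

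## Appendix

### A Proof of Lemma 3.1

The function $F_1$ is $2\kappa$-smooth. Its radial derivative at distance $\rho$ from $w^*$ is at least $\rho$ if $\rho\le r$. For larger $\rho$ it is at least $r-2\kappa(\rho-r)$. Hence it is at least $\rho/2$ for all $\rho\le r(1+\frac1{6\kappa})$.

Take gradient steps of size $1/(8\kappa^2)$ with gradient error at most $\zeta/8$. The new distance is at most
$$\Big(1-\frac1{32\kappa^2}\Big)\rho+\frac\zeta{64\kappa^2}.$$
So the iterates stay in the ball, and $n=O(\kappa^2\log(3/\zeta))$ steps suffice.

Each sample $\nabla f(w+au)$ is within $2a\kappa$ of its mean. By Hoeffding's inequality in Hilbert space [8], batches of size $O((\kappa/\zeta)^2\log(2n/q))$ give the required accuracy at all steps. ∎

### B Proof of Lemma 3.2

Take $w=0$, and put
$$\epsilon=\frac1{20\kappa(1+a)},\qquad s=\sqrt{\frac{2\log(1/\epsilon)}d},\qquad\varrho^2=a^2+\rho^2+2a\rho s,\qquad J=\Big(\frac\varrho a\Big)^d\le\frac{e^{d\rho^2/a^2}}\epsilon.$$
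By (2), if $\|x\|\le\rho$, then $x+au$ leaves $\mathbb B_\varrho(0)$ with probability at most $\epsilon$.

Draw $X_1,\dots,X_n$ uniformly from $\mathbb B_\varrho(0)$, and set
$$g(x)=\nabla h(x)+\nabla f(0)+\frac Jn\sum_{i=1}^n\mathbf 1\{\|X_i-x\|\le a\}\big(\nabla f(X_i)-\nabla f(0)\big).$$
The bias is at most $\epsilon\kappa(1+a)=1/20$.

Euclidean balls have VC dimension $d+1$. Symmetrization, Sauer's lemma and bounded differences [13, Ch. 4] show that, with probability at least $1-q$, every coordinate of $g-\mathbf Eg$ is uniformly bounded by
$$CJ\kappa\sqrt{\big(d\log(n+1)+\log(d/q)\big)/n}.$$
The stated number of samples makes this at most $1/(20\sqrt d)$. ∎

### C Proof of Lemma 4.3

Choose a smooth $g_j\ge0$ on $\mathbb R$ whose only zeros are $R_{j-1}$ and $-R_j$, with $g_j''(x)>0$ for $|x|\ge\rho_0/2$. Two parabolas joined near $0$ will do. Only finitely many such functions are needed. For $\xi\in\mathbb R^2$ let
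$$D_j(\xi)=g_j(\xi_2)+\xi_1^2+C'\big(16\xi_1^2/\rho_0^2+\xi_2^2/4-1\big)_+^4.$$
Since $R_j<2$, the zeros of $D_j$ are exactly $(0,R_{j-1})$ and $(0,-R_j)$.

The Hessian of $D_j$ is positive definite where $|\xi_2|\ge\rho_0/2$. Where $|\xi_1|\ge\rho_0/2$, the last term has Hessian at least $C'I$. So for large $C'$ the Hessian is positive definite on $\rho_0\le\|\xi\|\le4$.

Let $\gamma=\gamma_j$ on $(\delta_{j+1},\delta_j]$. Outside the windows $W_j^4$, set $U(\xi,t)=\|\xi-\gamma(t)/t\|^2$. On $W_j^4$, with $\lambda_j=\lambda(t/\delta_j)$, set
$$U=(1-\lambda_j)\|\xi-\gamma(t)/t\|^2+\lambda_j\big[D_j(\xi)+\epsilon_1(t/\delta_j-1-\beta_j)S(\xi_2)\big].$$
This is $C^2$, because $1-\lambda_j$ vanishes near the jump of $\gamma$. Finally, define
$$V(p,t)=t^2\big[\chi(\xi)U(\xi,t)+1-\chi(\xi)\big],\qquad\xi=p/t.$$

Property (V1) follows by scaling, and (V2) holds for small $\epsilon_1$. Near the two zeros of $D_j$, the function $S(\xi_2)$ is constant, equal to $0$ at the upper zero and $1$ at the lower. This gives (V4) and the statement about critical points.

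For $t\in W_j^2$, the minimizers of $U$ are among the zeros of $D_j$. If $|t/\delta_j-1|\ge2\eta$ for all $j$, then $\gamma(t)/t$ minimizes every term of $U$ and is the only minimizer. In all cases $\min U\le0$, so the cutoff does not change the minimizers. Compactness in $(\xi,t/\delta_j,\beta_j)$ gives the uniform gap in (V3). ∎

### D Proof of Lemma 4.4

(a) Typicality and $1.1\le R_j\le1.67$ give
$$0.03\delta\le\|p'\|\le2.8\delta,\qquad(1-\eta)\delta\le t'\le2(1+a)\delta/a.$$
For the lower bound on $t'$, project $y'$ onto the orthogonal complement of $y$. This proves the first claim.

Let $i<l\le N$. Then $j<ml$, so $t'>(1-3\eta)s_l$. If $t'>(1+4\eta)s_l$, the $H_\nu$ of level $l$ vanish near $w'$. Otherwise $\delta\le(1+6\eta)s_l$. This forces $j=ml-1$ and $\gamma_j(\delta)=(0,R_j\delta)$. Then $p_2'>0$, and the bracket in $A$ vanishes near $w'$.

(b) Here $\|p'\|\le4s_i$ and $t'\le(1+3\eta)s_i$. If $t'<(1-4\eta)s_i$, the bracket in $A$ equals $1$. Otherwise $\delta\ge(1-6\eta)s_i$. This forces $j=mi$ and $\gamma_j(\delta)=(0,-R_j\delta)$. Then $S(p_2'/t')=1$, and the bracket again equals $1$. ∎

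### E Proof of Lemma 4.5

The function $F_\delta$ is even and strongly convex in $y$, so we take $y=0$. A hat denotes the average over $w'$.

**Step 1: the coordinate $p$.** By (V1) and (8),
$$\hat V=V(p,\delta)+O(\delta^2/K),\qquad\nabla_{p,\delta}\hat V=\nabla V(p,\delta)+O(\delta/K).\tag{9}$$

For levels with $s_l\ge(4+a)\delta$, the factor $A$ at $w'$ is at most $\bar\alpha$. It equals $\bar\alpha$ if $w$ is in a tube. The other levels contribute $O(\delta^2)$ to $G$ and $O(\delta)$ to its gradient.

Put $\bar G(z)=\mathbf EG(0,z',0)$. It follows that $\hat G\ge\bar G-C\delta^2$ for all $p$, while in the tubes
$$\hat G=\bar G+O(\delta^2),\qquad\nabla_p\hat G=O(\delta).\tag{10}$$

For large $K$, the gap in (V3) excludes all points outside the tubes. Minimizers over a tube exist by coercivity in $z$. At such a minimizer, first-order optimality and (V2), (V3), (9), (10) give $\|p-\gamma_j(\delta)\|=O(\delta/K)$.

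**Step 2: the coordinate $z$.** Let $i$ be the level of the tube. If $i=-1$, the equation $\nabla_z\hat G=0$, Lemma 4.4(a) and (8) give $z=O(1/K)=O(\delta/K)$.

Let $i\ge0$, and rescale so that $s_i=1$. The cell radius is then $\varrho=c^{-m}/100$. If $\operatorname{dist}(z,\mathcal N_i)\ge\varrho/2$, no $H_\nu$ of level at least $i$ is sampled. By (7), $\hat G\ge E_i+\frac12(\varrho/2-2a)^2-1$ in that case. For large $m$ this exceeds the value at a node, which is at most $E_i+2a^2$. So the smoothing ball of a minimizer lies in one cell $\Omega_\nu$.

If $\nu$ has a term $H_\nu$, then (7), Lemma 4.4 and (8) give
$$\hat G=\text{const}+\tfrac12\|z-\nu\|^2-\alpha(\delta)\,\mathbf E\psi_\Theta(z'-\nu)+O(1/K),$$
with a constant that does not depend on $\nu$. At level $N$, read $\Theta=\{\theta_N\}$ for $\nu=\nu_N$, and omit the $\psi$ term for other $\nu$.

We have $\mathbf E\psi_\Theta(z'-\nu)\le\max_\theta\langle\theta,z-\nu\rangle_++O(\mu)$. By (6), equality holds up to $O(\mu)$ at $z=\nu+\alpha(\delta)\theta$. Completing the square puts every minimizer within $O(\sqrt\mu)\le0.1$ of such a point. At level $N$ this forces $\nu=\nu_N$.

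Now (6) applies to all typical samples, and $\nabla_z\hat G=0$ gives
$$z=\nu+\alpha(\delta)\theta+O(1/K).$$
The error is $O(\delta/K)$ when $\delta\ge1/C$, which covers all $i<N$. If $i=N$ and $\delta<1/C$, then $G=E_{N+1}+\frac12\|z'-\nu_{N+1}\|^2$ on the whole smoothing ball. In that case $z=\nu_{N+1}$ exactly.

**Step 3: the branch.** Suppose that $0\le i<N$ and $(\nu,\theta)\ne(\nu_i,\theta_i)$. Take an orthogonal symmetry $\Gamma$ of $\Theta$ with $\Gamma\theta=\theta_i$, and let $\tilde z=\nu_i+\Gamma(z-\nu)$.

By (7), $F^0$ is the same function of $(p,z-\nu,y)$ on every level-$i$ cell, and this function is $\Gamma$-invariant. So the averages of $F^0$ about $(p,z,0)$ and $(p,\tilde z,0)$ are equal. We show that the nonnegative function $F^0-F$ has a strictly larger average about the second point.

For $l<i$, the $z$-dependent factor of $B_l$ takes its maximum $1$ on $\Omega_{\nu_i}$. These terms therefore weakly favor $\tilde z$.

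The other terms of $F^0-F$ are supported where $\|z'-\nu_i-0.85\theta_i\|\le0.28$. Every such $z'$ is within $0.5$ of $\tilde z$. It is farther than $0.7$ from $z$, since distinct vectors of $\Theta$ have inner product at most $0.02$ and distinct level-$i$ nodes are far apart. Thus the second smoothing ball contains every point of these supports that the first contains.

The second ball also contains an open set on which $B_i>0$ and which the first ball misses. Such a set lies near $(p,\tilde z,y')$, with $\|y'\|$ just below $a\delta$ and $\omega(y'/\|y'\|)>0$. This contradicts minimality.

All the location errors are $O(\delta/K)$, which is at most $\mu\delta/10$ for large $C_1$. ∎

### F Proof of Lemma 4.6

Let $M_j(\delta)$ be the minimum of $F_\delta$ over tube $j$. On $W_j^2$ put $\Delta_j=(M_j-M_{j-1})/K$. By Lemma 4.5, it suffices to show that each $\Delta_j$ is strictly increasing and to arrange that $\Delta_j(\delta_j)=0$.

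**Step 1: monotonicity.** By Appendix E, the tube minimizers have $p=\gamma_j(\delta)+O(\delta/K)$. Together with (9), (10) and (V4), this gives
$$\Delta_j=v_j+O(\delta^2/K).\tag{11}$$

These minimizers are locally bounded and are interior in $p$. So $M_j$ is locally Lipschitz, and almost everywhere $M_j'$ equals $\partial_\delta F_\delta$ at a minimizer.

The term $\frac\Lambda2\|y\|^2$ contributes equally to both tubes. Since $G$ is $C/\mu$-smooth and $\mathbf Eu=0$, we have $|\partial_\delta\hat G|\le C\delta/\mu$. Using (9) and the criticality of $\gamma_j(\delta)$ and $\gamma_{j-1}(\delta)$, we get
$$\Delta_j'=v_j'+O\big(\delta/(K\mu)\big)\ge\epsilon_1\delta/2-C\delta/C_1>0.$$

**Step 2: $\Delta_j(\delta_j)$ does not depend on the secret.** Fix $\beta$, let $\delta=\delta_j$, and let $j'\in\{j-1,j\}$. By Lemma 4.5, $M_{j'}(\delta)$ is the minimum over the points with $y=0$ within $\mu\delta$ of the target. Let $i$ be an integer nearest to $j/m$, clipped to $[-1,N]$.

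First consider the terms of $F^0-F$ of levels above $i$. They exist only if $i<N$. They are supported within $C's_{i+1}\le C'c^{m/2}\delta$ of $(0,\nu_{i+1},0)$, where $C'$ does not depend on $m$.

The distance from the target to that point is
$$\delta\sqrt{R_{j'}^2+(1-\mu)^2x^2}$$
for some $x\in X$ that does not depend on the secret. By (5), for large $m$ and small $\mu$, the smoothing balls in question either all contain these supports or all miss them. The total integrals of these terms do not depend on the secret. They therefore contribute a constant that does not depend on it either.

If $i=-1$, the remaining function is $F^0$. If $i\ge0$, then $\delta\le c^{-m/2}s_i$, so the smoothing balls lie in $\Omega_{\nu_i}$. On that cell, the remaining function and the target depend on the secret only through three isometries: the translation by $\nu_i$, an orthogonal map taking a fixed vector to $\theta_i$, and a rotation of $y$. For $i<N$, the orthogonal map is chosen to be a symmetry of $\Theta$. These isometries preserve ball averages, so $M_{j'}(\delta)$ is the same for all secrets.

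**Step 3: choosing $\beta$.** By (V1), $\Delta_j(\delta_j)$ is continuous in $\beta$ for the product topology. By (11), it is positive when $\beta_j=-\eta$ and negative when $\beta_j=\eta$.

Consider the map of $[-\eta,\eta]^{\mathbb Z}$ that replaces each $\beta_j$ by $\beta_j+\Delta_j(\delta_j)$, clipped to $[-\eta,\eta]$. It is a continuous self-map of a compact convex subset of a locally convex space. By the Schauder–Tychonoff theorem it has a fixed point. The signs above exclude $\beta_j=\pm\eta$ at that point. Hence $\Delta_j(\delta_j)=0$ for every $j$, and by Step 2 the same $\beta$ works for every secret. ∎
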